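# Tight Bounds for Combining Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bandit algorithms can be combined cheaply when one of them has low regret in the environment at hand. We show that this fails when the guarantees hold only on average over a prior. There are two priors, each with Bayes regret $O(\sqrt t)$ at all times, whose mixture forces regret $\Omega(T^{2/3})$ on every algorithm. We determine, up to constant factors, the frontier of achievable regret bounds and the worst-case regret of a mixture of $N$ priors on $K$ arms. For two priors the overhead is $\min(K^{1/4},T^{1/6})$. It vanishes exactly when a moment of the regret higher than the second is controlled. A polynomial overhead remains even when both priors are Gaussian.

## 1 Introduction

We consider stochastic contextual bandits. An environment $\theta$ is fixed, and in each of $T$ rounds the learner picks a policy $x_t$ and receives a reward with mean $r_\theta(x_t)$. Performance is measured by

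$$\mathrm{Reg}(T)=\sum_{t=1}^T \big(r_\star-r_\theta(x_t)\big),\qquad r_\star=\max_x r_\theta(x).$$

Cutkosky, Das and Purohit [1] showed how to combine $N$ base algorithms $\mathcal A_1,\dots,\mathcal A_N$ with putative regret bounds $C_it^{\alpha_i}$. The user chooses targets $R_i\ge C_iT^{\alpha_i}$ which, ignoring constants and logarithms, satisfy

$$R_j\ \ge\ \sum_{k\ne j} C_k^{\frac1{1-\alpha_k}}\left(\frac T{R_k}\right)^{\frac{\alpha_k}{1-\alpha_k}}\quad\text{for all } j. \tag{1}$$

The regret is then $\tilde O(R_J)$ whenever the bound of $\mathcal A_J$ is correct. In particular, bounds of $C\sqrt t$ combine into $\tilde O(C\sqrt{NT})$.

Two features of that work suggest an extension. First, its Theorem 5 needs the bound of $\mathcal A_J$ only in expectation, because it runs several copies of each algorithm. Second, its experiments estimate the putative bounds on independently drawn instances. Such an estimate describes a distribution over environments, and so do the Bayes regret bounds for Thompson sampling [2]. Can the expectation be taken over the environment as well?

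We prove that it cannot, and we find the exact price. Suppose $\mathcal A_i$ has expected regret at most $C_it^{\alpha_i}$ when $\theta$ is drawn from a prior $P_i$, and we want Bayes regret $R_i$ under each $P_i$. Up to constant factors, this can always be achieved if and only if

$$R_j\ \ge\ \sum_{k\ne j} C_k^{\frac1{1-\alpha_k}}\left(\frac T{R_k}\right)^{\frac{1}{1-\alpha_k}}\quad\text{for all } j. \tag{2}$$

Every term of (1) is multiplied by $T/R_k$. If there are only $K\ge N$ arms and all the bounds are $C\sqrt t$, the best common guarantee has order

$$\min\left\{T,\ \ \sqrt{KT},\ \ (C^2NK)^{1/4}\sqrt T,\ \ (C^2N)^{1/3}T^{2/3}\right\}. \tag{3}$$

The third term is the geometric mean of the rate $C\sqrt{NT}$ from [1] and the rate $\sqrt{KT}$ obtained by ignoring the priors.

Our upper bounds use the base algorithms as black boxes. Our lower bounds apply to every algorithm, including the Bayes-optimal one for the mixture of the priors. Thus $\sqrt T$ minimax regret survives a union of two classes of environments, but $\sqrt T$ Bayes regret does not survive a mixture of two priors. With full information there is no such effect, since exponential weights loses only an additive $O(\sqrt{T\log N})$.

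Corralling [3, 4] and regret balancing [5], like [1], assume a guarantee in the realized environment. The lower bounds in [4, 6, 7, 8] concern that setting, in which two algorithms with equal $\sqrt t$ bounds can be combined at almost no cost. We borrow from [6, 9] the device of hiding one good arm among arms that are costly to explore. Arora, Marinov and Mohri [10] observed that heavy tails in the regret of a base algorithm can defeat their UCB combiner, and they repair this with copies. Copies do not help here, because they all face the same environment. Dann, Gentile and Pacchiano [11] give a bound that is quadratic in the realized regret coefficient. Their bound already suggests that second moments suffice up to logarithms, and we show that no lower moment does.

In the Bayesian setting, Afshar, Zhang and Pacchiano [12] give the bound $\tilde O(d^\star N\sqrt T+\sqrt{NT})$. Here $d^\star$ is the *maximum*, over the support of the prior, of the best regret coefficient. Our examples show that this maximum cannot be replaced by a mean. Mixture priors are analyzed by Hong et al. [13], who leave lower bounds open, and by Sandberg and Haghir Chehreghani [14]. Their bounds use the dimension or information gain of the components. We show that the Bayes regret of the components cannot take this role, even when the components are Gaussian. We know of no earlier result showing that $\sqrt T$ Bayes regret can be lost by mixing two priors.

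Section 2 gives the setup and a first example. Section 3 presents the combiner. Section 4 establishes (2) and its extension to higher moments, and Section 5 establishes (3). Section 6 treats Gaussian priors. The longer proofs are in the appendices.

## 2 Problem Setup

An environment $\theta$ specifies a distribution of i.i.d. contexts and a reward distribution for each context and action. Given $\theta$ and the past, playing a policy $x$ yields a reward with mean $r_\theta(x)$. Rewards lie in $[0,1]$, except in Section 6. Our lower bounds use no contexts, so there a policy is simply an arm.

A prior $P$ is a distribution over environments. We write $\mathrm{BR}_t(\mathcal A,P)=\mathbb E[\mathrm{Reg}(t)]$ for the Bayes regret of an algorithm $\mathcal A$ when $\theta\sim P$. It is linear in $P$.

### 2.1 Assumptions

A *model* is a pair $(P_i,\mathcal A_i)$. Let $\mathrm{Reg}_i(t)$ be the regret of $\mathcal A_i$ when it runs alone. For $C\ge1$, $\alpha\in[0,1)$ and $p\in[1,\infty)$, we call the model *$(C,\alpha,p)$-valid* if

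$$\mathbb E\big[\mathrm{Reg}_i(t)^p\big]^{1/p}\le Ct^\alpha\quad\text{for all }t\le T. \tag{4}$$

The expectation is over both $\theta\sim P_i$ and the run. The main case is $p=1$, a bound on Bayes regret. Nothing is assumed about $\mathcal A_i$ under the other priors.

A spike-and-slab example shows the difficulty. Rewards are deterministic. A *default arm* pays $1/2$, and there are infinitely many other arms. Under $P_1$ all other arms pay $0$. Under $P_2$ we draw $U$ uniformly from $[0,1]$, and each other arm independently pays $1$ with probability $U^2$ and $0$ otherwise.

**Proposition 1.** *One algorithm has zero regret under $P_1$, and another has Bayes regret at most $2\sqrt t$ under $P_2$ for all $t$. For every $T$, every algorithm has Bayes regret at least $T^{2/3}/6$ under $(P_1+P_2)/2$.*

*Proof.* Under $P_1$, play the default arm. Under $P_2$, any $n\ge1$ given non-default arms all pay $0$ with probability $\pi_n=\int_0^1(1-u^2)^n\,du$. Since $(1-nu^2)_+\le(1-u^2)^n\le e^{-nu^2}$, we have $2/(3\sqrt n)\le\pi_n\le1/\sqrt n$. Trying new arms until one pays $1$ therefore has Bayes regret $\sum_{n\le t}\pi_n\le2\sqrt t$.

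Now take any algorithm and fix its random seed. Suppose it tries $n$ distinct non-default arms under $P_1$, so that its regret there is at least $n/2$. Under $P_2$ it sees the same rewards with probability $\pi_n$, where $\pi_0=1$. Its regret is then at least $T/2$, because almost surely some arm pays $1$. Finally, $n/2+\pi_nT/2\ge T^{2/3}/3$, as one sees by considering $n\ge T^{2/3}$ and $n<T^{2/3}$ separately. ∎

A learner who trusts $P_2$ rarely faces a long search, and can afford to finish it. Under the mixture, a long search must either be finished on half of all instances or be abandoned at a cost linear in $T$.

## 3 UCB with Regret Budgets

As in [1], we treat the base algorithms as arms. The confidence radius $C_in^{\alpha_i-1}$ is no longer reliable, since (4) says little about a particular environment. We instead give each algorithm a fixed budget $b_i$, and add $2b_i$ to its total reward. This is a form of optimistic initialization [15]. The analysis tracks the lowest value that an index ever takes, an idea from the analysis of MOSS [16, 6].

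> **Algorithm 1: Budgeted Combiner**
>
> **Input:** algorithms $\mathcal A_1,\dots,\mathcal A_N$ and budgets $b_1,\dots,b_N\ge1$.
>
> Set $n_i=S_i=0$ for all $i$. For $t=1,\dots,T$:
> 1. Compute $U_i=(S_i+2b_i)/n_i$, with $U_i=\infty$ if $n_i=0$.
> 2. Choose $i_t\in\arg\max_iU_i$ and play the next policy of $\mathcal A_{i_t}$.
> 3. Give the feedback to $\mathcal A_{i_t}$ only. Add the reward to $S_{i_t}$ and add $1$ to $n_{i_t}$.

**Theorem 2.** *Suppose model $J$ is $(C,\alpha,p)$-valid with $p\alpha\neq1$, and let $\bar p=\min(p,1/\alpha)$. The Bayes regret of Algorithm 1 under $P_J$ is at most*

$$CT^\alpha+c\,T\left(\frac{C}{b_J^{1-\alpha}}\right)^{\bar p}+\frac T{8b_J}+3\sum_{k\ne J}b_k,$$

*where $c$ depends only on $\alpha$ and $p$.*

For $p>1/\alpha$ and $b_i=1/\eta_i$, this has the form of Corollary 2 of [1]. For smaller $p$ the second term is worse, and the next section shows that it has to be.

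*Proof sketch.* Suppose the index of $\mathcal A_J$ never falls below $r_\star-\epsilon$. Every other algorithm $\mathcal A_k$ had at least this index when it was last played. Its regret is therefore at most $3b_k$ plus $\epsilon$ per round. Noise contributes at most $1/(8b_J)$ to $\mathbb E[\epsilon]$, and the regret of $\mathcal A_J$ contributes the second term. Appendices A and B give the full proof.

## 4 The Frontier of Achievable Targets

**Theorem 3.** *Let $N\ge2$ and $p\ge1$. For each $i$, let $C_i\ge1$, $\alpha_i\in[1/2,1/p)$ and $C_iT^{\alpha_i}\le R_i\le T$. Define*

$$\Gamma_k=C_k^{\frac1{1-\alpha_k}}\left(\frac T{R_k}\right)^{\frac1{p(1-\alpha_k)}}.$$

*(a) Suppose $R_j\ge\sum_{k\ne j}\Gamma_k$ for all $j$. Then Algorithm 1 with $b_k=\Gamma_k$ has Bayes regret $O(R_J)$ under every $(C_J,\alpha_J,p)$-valid model $J$. The constant depends only on $\alpha_J$ and $p$.*

*(b) Suppose $R_j\le\sum_{k\ne j}\Gamma_k$ for some $j$. Then there are $(C_i,\alpha_i,p)$-valid models on finitely many arms such that every algorithm $\mathcal A$ has $\mathrm{BR}_T(\mathcal A,P_i)\ge R_i/6$ for some $i$.*

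*Proof.* (a) Since $p(1-\alpha_k)\le p\alpha_k<1$, we have $\Gamma_k\ge T/R_k\ge1$. Also $T(C_J\Gamma_J^{\alpha_J-1})^p=R_J$. Each of the four terms in Theorem 2 is therefore $O(R_J)$.

(b) Rewards are deterministic. There is a default arm and, for each $k\ne j$, a separate block of $m_k=\lfloor\Gamma_k\rfloor\ge\Gamma_k/2$ arms. In the environment $\theta_0$, the default pays $1/2$ and all other arms pay $0$. Let $P_j$ be the point mass at $\theta_0$, and let $\mathcal A_j$ always play the default.

For $k\ne j$, set $q_k=R_k/T$. The prior $P_k$ changes one arm of $\theta_0$ so that it pays $1$. With probability $1-q_k$ this is the default arm. With probability $q_k$ it is a uniformly random arm of block $k$.

Algorithm $\mathcal A_k$ tries the default and then the arms of block $k$, and stays with the first arm that pays $1$. Its regret is zero in the first case and at most $\min(t,m_k)$ in the second. Hence

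$$\mathbb E[\mathrm{Reg}_k(t)^p]^{1/p}\le q_k^{1/p}m_k^{1-\alpha_k}t^{\alpha_k}\le C_kt^{\alpha_k}.$$

Given $\mathcal A$, let $u_k$ be the expected fraction of block $k$ that it tries in $\theta_0$. For a fixed seed, changing an arm that is never tried leaves the run unchanged. Therefore

$$\mathrm{BR}_T(\mathcal A,P_j)\ge\frac12\sum_{k\ne j}u_km_k,\qquad \mathrm{BR}_T(\mathcal A,P_k)\ge q_k(1-u_k)\frac T2 .$$

If every $u_k\ge2/3$, the first bound is at least $R_j/6$. Otherwise the second is at least $R_k/6$ for some $k$. ∎

For $p=1$, the base algorithms in (b) can be replaced by Thompson sampling at the cost of doubling $C_k$. Under $P_k$, Thompson sampling never repeats a suboptimal arm. When the default pays $1$, it makes at most $q_k/(1-q_k)$ other pulls in expectation. Its Bayes regret is thus at most $2q_k\min(t,m_k)$.

For two models with Bayes regret $\sqrt t$, the conditions read $R_1R_2^2\ge T^2$ and $R_1^2R_2\ge T^2$. So preserving $\sqrt T$ for one model costs $T^{3/4}$ for the other. As $p$ increases to $1/\alpha_k$, the term $\Gamma_k$ decreases to the corresponding term of (1). The next result, proved in Appendix C, locates the threshold exactly.

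**Theorem 4.** *For two $(1,\frac12,p)$-valid models, the worst case of $\inf_{\mathcal A}\max_i\mathrm{BR}_T(\mathcal A,P_i)$ has order*

$$T^{\frac2{2+p}}\ \text{ if }1\le p<2,\qquad\sqrt{T\log T}\ \text{ if }p=2,\qquad\sqrt T\ \text{ if }p>2,$$

*as $T\to\infty$, with constants depending only on $p$.*

## 5 Arm-dependent regret bounds

The examples so far use a number of arms that grows with $T$. We now fix the number of arms $K$ and allow no contexts. One may then always ignore the priors and obtain regret $O(\sqrt{KT})$. The following theorem says how much of the benefit of the priors can be kept.

**Theorem 5.** *Let $2\le N\le\min(K,T)$, $C\ge1$ and $\alpha\in[0,1)$. Define*

$$W_1=\big(CT(NK)^{1-\alpha}\big)^{\frac1{3-2\alpha}},\qquad W_2=\big(CTN^{1-\alpha}\big)^{\frac1{2-\alpha}},\qquad W=\min\{T,\sqrt{KT},W_1,W_2\}.$$

*(a) For any $N$ models on $K$ arms that are $(C,\alpha,1)$-valid, a black-box combiner has Bayes regret $O(\sqrt{NT}+W)$ under every $P_i$.*

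*(b) There are $N$ such models for which every algorithm has Bayes regret $\Omega(\sqrt{NT}+W)$ under $\frac1N\sum_iP_i$.*

*The constants depend only on $\alpha$.*

Setting $\alpha=1/2$ gives (3). Setting $\alpha=0$ covers a guarantee at the single horizon $T$, since regret is nondecreasing. In that case, two priors with optimal Bayes regret at most $\sqrt T$ can have a mixture with optimal Bayes regret of order $T^{3/4}$, and no more.

*Proof sketch.* For the upper bound, we add $K$ base algorithms that each play one fixed arm. These limit the loss in the rare environments where $\mathcal A_J$ is slow. For the lower bound, we use the construction of Theorem 3 with noisy rewards and a small gap, so that few arms still make a long search. The details are in Appendix D.

## 6 Gaussian Examples

The priors above were built to have a rare hard case. We now show that Gaussian tails can supply one. In this section, arm $a$ returns $f(a)$ plus independent $\mathcal N(0,1)$ noise, and a prior is a law for the vector $f$. All our priors satisfy $\mathbb E\max_af(a)^2=O(1)$, so the effect does not come from large rewards. The proofs are in Appendix E.

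### 6.1 Independent Arms

The exponent $2/3$ already occurs for log-concave priors with independent arms.

**Theorem 6.** *For every large $T$ there is a prior $P_2$ with $\lceil T^{2/3}\rceil+1$ independent Gaussian arms, and a prior $P_1$ obtained by conditioning each arm of $P_2$ on an interval, with the following properties. One algorithm has zero regret under $P_1$. Another has Bayes regret $O(\sqrt t)$ under $P_2$ for all $t\le T$. Every algorithm has Bayes regret $\Omega(T^{2/3}/\log^{7/2}T)$ under $(P_1+P_2)/2$.*

### 6.2 Linear Bandits

Theorem 6 hides the difference between the priors by cutting off a tail. When both priors must be Gaussian, we hide it in the correlations instead.

**Theorem 7.** *For every large $T$ there are two Gaussian priors $P_1,P_2$ for a linear bandit with finitely many arms and dimension $O(T^{6/7})$, with the following properties. One algorithm has Bayes regret $O(1)$ under $P_1$ at time $T$. Another has Bayes regret $O(\sqrt t\log T)$ under $P_2$ for all $t\le T$. Every algorithm has Bayes regret $\Omega(T^{4/7}/\log^{3/2}T)$ under $(P_1+P_2)/2$.*

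*Proof sketch.* There are $d$ costly probe arms, which measure the coordinates of a Gaussian vector $\beta$. There is also one arm for each guess of the signs of $\beta$. Good guesses are rewarded under $P_2$ and not under $P_1$.

After $k$ probes, a guess can shift the expected reward by only about $k/d$. Detecting this shift takes $d^2/k^2$ pulls. Telling the priors apart therefore costs about $\min_k(k+d^2/k^2)\approx d^{2/3}$. Under $P_2$ the default arm is optimal except with probability about $d^{-1/2}$, which offsets the $\sqrt{dt}$ cost of learning the signs. Skipping the test costs about $Td^{-1/2}$, and the two costs balance at $d=T^{6/7}$.

## 7 Conclusion

The guarantees of [1] allow averaging over the randomness of a run, but not over the environment. Under Bayes regret guarantees the frontier (1) becomes (2), even for a learner that knows the priors. To keep a $\sqrt T$ rate in general, a bound calibrated on random instances must control a moment of the regret above the second.

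Theorems 3, 4 and 5 are tight up to constants. We do not know whether the exponent $4/7$ in Theorem 7 is the worst possible for two Gaussian priors.

## A Lemmas on the Budgeted Combiner

As in [1], we generate in advance a run of length $T$ for each base algorithm, independently given $\theta$. The combiner reads the next step of run $i$ whenever it selects $i$. This does not change the law of the interaction.

Let $x^i_\tau$ be the policies of run $i$, and let $S_i(n)$ be the sum of its first $n$ rewards. Put $M_i(n)=\sum_{\tau\le n}r_\theta(x_\tau^i)-S_i(n)$, and define

$$\xi_i=\max_{1\le n\le T}\frac{(\mathrm{Reg}_i(n)-b_i)_+}n\in[0,1],\qquad\zeta_i=\max_{1\le n\le T}\frac{(M_i(n)-b_i)_+}n,\qquad\epsilon=\min_i(\xi_i+\zeta_i).$$

From now on $n_k$ is the final number of plays of $\mathcal A_k$, so the regret of the combiner is $\sum_k\mathrm{Reg}_k(n_k)$.

**Lemma 8.** *Under any prior and for any set $I$ of indices,*

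$$\mathbb E\sum_{k\in I}\mathrm{Reg}_k(n_k)\le3\sum_{k\in I}b_k+T\,\mathbb E[\epsilon].$$

*Proof.* After $n\ge1$ plays, the index of $\mathcal A_i$ equals

$$r_\star-\frac{\mathrm{Reg}_i(n)-b_i}n-\frac{M_i(n)-b_i}n\ \ge\ r_\star-\xi_i-\zeta_i .$$

So the largest index is always at least $r_\star-\epsilon$. If $n_k\ge2$, the last selection of $k$ gives $S_k(n_k-1)+2b_k\ge(n_k-1)(r_\star-\epsilon)$. Hence

$$n_kr_\star-S_k(n_k)\le1+2b_k+n_k\epsilon\le3b_k+n_k\epsilon .$$

This also holds when $n_k\le1$. Each selection is made before its reward is seen, so the left side has expectation $\mathbb E[\mathrm{Reg}_k(n_k)]$. Sum over $I$ and use $\sum_kn_k=T$. ∎

**Lemma 9.** *For every $u>0$ we have $\Pr(\zeta_i>u\mid\theta)\le e^{-8b_iu}$, and so $\mathbb E[\zeta_i\mid\theta]\le1/(8b_i)$. If model $i$ is $(C,\alpha,p)$-valid, then under $P_i$,*

$$\Pr(\xi_i>u)\le\kappa\left(Cb_i^{\alpha-1}u^{-\alpha}\right)^p,\qquad\kappa=\frac{2^p}{1-2^{-(1-\alpha)p}}.$$

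*Proof.* Given $\theta$, the process $M_i$ is a martingale, and each increment lies conditionally in an interval of length $1$. By Hoeffding's lemma, $\exp(8uM_i(n)-8u^2n)$ is a supermartingale. If $\zeta_i>u$, it exceeds $e^{8b_iu}$ at some time. Ville's maximal inequality gives the first claim.

If $\xi_i>u$, then $\mathrm{Reg}_i(n)>b_i+un$ for some $n\le T$. Let $j\ge0$ be the least integer with $n\le2^jb_i/u$, and put $t_j=\min(T,\lfloor2^jb_i/u\rfloor)$. Then $\mathrm{Reg}_i(t_j)\ge\mathrm{Reg}_i(n)>2^{j-1}b_i$. By (4), Markov's inequality and a union bound,

$$\Pr(\xi_i>u)\le\sum_{j\ge0}\left(\frac{C(2^jb_i/u)^\alpha}{2^{j-1}b_i}\right)^p=\kappa\left(Cb_i^{\alpha-1}u^{-\alpha}\right)^p.\qquad∎$$

## B Proof of Theorem 2

The rounds given to $\mathcal A_J$ cost at most $\mathbb E[\mathrm{Reg}_J(T)]\le CT^\alpha$. For the other rounds, apply Lemma 8 with $I=\{k:k\ne J\}$ and $\epsilon\le\xi_J+\zeta_J$. Write $y=Cb_J^{\alpha-1}$. Lemma 9 gives $\mathbb E[\zeta_J]\le1/(8b_J)$ and

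$$\mathbb E[\xi_J]\le\int_0^1\min\left(1,\kappa y^pu^{-\alpha p}\right)du. \tag{5}$$

If $p\alpha<1$, this is at most $\kappa y^p/(1-p\alpha)$. If $p\alpha>1$, splitting the integral at $u=y^{1/\alpha}$ bounds it by $\big(1+\kappa/(p\alpha-1)\big)y^{1/\alpha}$. ∎

## C Proof of Theorem 4

For $p<2$, take $R_1=R_2=T^{2/(2+p)}$ in Theorem 3. Then $\Gamma_k=R_k$, so both parts apply.

For $p>2$, use Theorem 2 with $b_1=b_2=\sqrt T$. The lower bound comes from the point-mass priors in Appendix D.2, whose base algorithms have zero regret.

Now let $p=2$. With $b_1=b_2=b$, inequality (5) gives $\mathbb E[\xi_J]=O((1+\log b)/b)$. Taking $b=\sqrt{T\log T}$ in Lemma 8 proves the upper bound.

For the lower bound we use many gap sizes at once. Let $L=\lfloor\frac12\log_2T\rfloor$ and $b=\lceil\sqrt{LT}\rceil$. For $i=1,\dots,L$, set

$$\Delta_i=2^{-i-1},\qquad m_i=2^ib,\qquad q_i=\frac{2^i}{4b}.$$

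Note that $\sum_iq_i\le1$. There is a default arm and $m_L$ other arms, with deterministic rewards. In $\theta_i$ the default pays $1/2$ and every other arm pays $1/2-\Delta_i$. Let $P_1$ be uniform on $\theta_1,\dots,\theta_L$, and let $\mathcal A_1$ play the default.

With probability $q_i$, the prior $P_2$ takes $\theta_i$ and raises one of the first $m_i$ non-default arms, chosen uniformly, to $1/2+\Delta_i$. With the remaining probability, the default pays $1$ and all other arms pay $0$. Algorithm $\mathcal A_2$ tries the default and then the other arms in order, and stays with the first that pays more than $1/2$. Then

$$\mathbb E[\mathrm{Reg}_2(t)^2]\le\sum_iq_i\big(2\Delta_i\min(t,m_i)\big)^2=\frac t4\sum_i\min\left(\frac t{m_i},\frac{m_i}t\right)\le t,$$

so both models are valid.

Given $\mathcal A$, let $u_i$ be the expected fraction of the first $m_i$ non-default arms that it tries in $\theta_i$. As in Theorem 3,

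$$\mathrm{BR}_T(\mathcal A,P_1)+\mathrm{BR}_T(\mathcal A,P_2)\ge\sum_{i=1}^L\left(\frac{u_im_i\Delta_i}L+(1-u_i)q_i\Delta_iT\right)\ge L\min\left(\frac b{2L},\frac T{8b}\right).$$

The right side is $\Omega(\sqrt{LT})$. ∎

## D Proof of Theorem 5

### D.1 Upper bound

Fix the true prior $P_J$. We consider each possible value of $W$ and apply Lemma 8 with $I$ containing all indices. The case $W=T$ is trivial.

**Case $W=\sqrt{KT}$.** Here $K\le T$. Run Algorithm 1 on the $K$ algorithms that each play one fixed arm, with budgets $b=\sqrt{T/K}$. Given $\theta$, the one that plays an optimal arm has $\xi=0$. The regret is at most $3Kb+T/(8b)=O(\sqrt{KT})$.

**Case $W=W_2$.** Use the $N$ base algorithms with budgets $b=W_2/N=(CT/N)^{1/(2-\alpha)}\ge\sqrt{T/N}$. By (5), the regret is $O(Nb+T/b+TCb^{\alpha-1})$. The first and last terms equal $W_2$, and the middle term is at most $\sqrt{NT}$.

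**Case $W=W_1$.** Since $W_1^{3-2\alpha}=W_2^{2-\alpha}K^{1-\alpha}$ and $W_1\le W_2$, we have $W_1\ge K$. Let $R=\max(W_1,\sqrt{NT})$. Use the $N$ base algorithms with budgets $b=R/N$, together with the $K$ fixed-arm algorithms with budgets $b_0=R/K$. All budgets are at least $1$.

Let $\zeta_\star$ be the variable $\zeta$ of a fixed-arm algorithm that is optimal for $\theta$. Then $\epsilon\le\zeta_J+\min(\xi_J,\zeta_\star)$. Given $\theta$, the variables $\xi_J$ and $\zeta_\star$ are independent. Lemma 9 therefore yields

$$\mathbb E\min(\xi_J,\zeta_\star)\le\int_0^\infty\kappa Cb^{\alpha-1}u^{-\alpha}e^{-8b_0u}\,du=O\left(C(bb_0)^{\alpha-1}\right).$$

The regret is thus $O(R+T/b+TC(bb_0)^{\alpha-1})$. Finally, $T/b=NT/R\le R$ and $TC(bb_0)^{\alpha-1}=W_1^{3-2\alpha}R^{2\alpha-2}\le R$. ∎

### D.2 Lower bound

We begin with the standard change of measure from [17]. Let $\Delta\in(0,1/4]$. In an environment $\theta_0$, let the arms of a set $B$ be Bernoulli with mean $1/2-\Delta$, and let all other arms have mean at most $1/2$. For $a\in B$, let $\theta_a$ raise the mean of $a$ to $1/2+\Delta$.

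Let $T_a$ count the pulls of $a$, and let $\bar T$ be the average of $\mathbb E_{\theta_0}[T_a]$ over $B$. The KL divergence between the two Bernoulli laws is at most $16\Delta^2$. The chain rule and Pinsker's inequality give $\mathbb E_{\theta_a}[T_a]\le\mathbb E_{\theta_0}[T_a]+T\Delta\sqrt{8\mathbb E_{\theta_0}[T_a]}$. By Jensen's inequality,

$$\frac1{|B|}\sum_{a\in B}\mathbb E_{\theta_a}[\mathrm{Reg}(T)]\ge\Delta\left(T-\bar T-T\Delta\sqrt{8\bar T}\right). \tag{6}$$

**The term $\sqrt{NT}$.** Take $|B|=N$ and $\Delta=\sqrt{N/(128T)}$. Let the priors be the point masses at the $\theta_a$, each paired with the algorithm that always plays $a$. Since $\bar T\le T/N\le T/2$, the right side of (6) is at least $\Delta T/4=\Omega(\sqrt{NT})$.

**The term $W$.** We may now assume $W\ge\sqrt{NT}\ge N$. Set

$$K'=\min(K,W),\quad n=\lfloor N/2\rfloor,\quad m=\lfloor K'/N\rfloor,\quad\Delta=\frac{K'}{4W},\quad q=\frac W{48\Delta T}.$$

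Then $\Delta\le1/4$ and $K'/6\le nm\le K/2$. Also $q=W^2/(12K'T)\le1$, because $W\le\min(T,\sqrt{KT})$.

Let $B$ consist of $n$ blocks of $m$ arms. In $\theta_0$, a default arm outside $B$ pays exactly $1/2$, and any remaining arms pay $0$. For $k\le n$, the prior $P_k$ is defined as follows:

- With probability $q$, it chooses $\theta_a$ for a uniformly random $a$ in block $k$.
- Otherwise, it chooses $\theta_0$ with the default changed to pay $1$.

The other $N-n$ priors are the point mass at $\theta_0$, paired with the algorithm that always plays the default.

*Validity.* For $k\le n$, algorithm $\mathcal A_k$ pulls the default once and stays there if it pays $1$. Otherwise it visits the arms of block $k$ cyclically. A visit ends when its zeros outnumber its ones by $h=\lceil1/\Delta\rceil$.

In $\theta_a$, a visit to an arm other than $a$ lasts $h/(2\Delta)$ rounds in expectation, and so costs $h$. A visit to $a$ ends with probability $\left(\frac{1-2\Delta}{1+2\Delta}\right)^h\le e^{-4}$. Each other arm is thus visited at most twice in expectation. The total expected regret is at most $\Delta+2(m-1)h\le3m/\Delta$. Moreover, each round costs at most $2\Delta$. Using $m/\Delta^2\le16W^2/(NK')$, we get

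$$\mathrm{BR}_t(\mathcal A_k,P_k)\le3q\Delta\min\left(t,\frac m{\Delta^2}\right)\le\frac WT\left(\frac{W^2}{NK'}\right)^{1-\alpha}t^\alpha\le Ct^\alpha .$$

The last inequality is $W\le W_1$ when $K'=K$, and $W\le W_2$ when $K'=W$.

*Regret under the mixture.* The mixture puts weight at least $1/2$ on $\theta_0$. It puts weight at least $q/3$ on the $\theta_a$, spread uniformly over $B$.

If $\bar T\le\min(T/4,1/(128\Delta^2))$, then (6) is at least $\Delta T/2$. The Bayes regret is then at least $q\Delta T/6=W/288$. Otherwise, the regret in $\theta_0$ is at least

$$\Delta nm\bar T\ge\min\left(\frac{\Delta T}4,\frac{nm}{128\Delta}\right)\ge\frac W{192},$$

where we used $\Delta T\ge q\Delta T=W/48$ and $nm/\Delta\ge2W/3$. In both cases the Bayes regret is at least $W/384$. ∎

## E Proofs for the Gaussian Examples

Throughout, $d$ is large, $\ell=\log d$, $T\le d^2$, and $\beta\sim\mathcal N(0,I_d)$. We write $w$ for the mean of the default arm. Call an event *negligible* if its probability is $O(d^{-7})$. For example, $\{\max_j\beta_j>4\sqrt\ell\}$ is negligible. Since $\mathbb E\max_af(a)^2=O(1)$, the Cauchy–Schwarz inequality shows that a negligible event contributes $O(Td^{-7/2})=o(1)$ to the Bayes regret.

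We use the following bound [18, Theorem 9.1]. With $k$ arms, $1$-subgaussian noise and horizon $t$, the expected regret of MOSS is at most $39\sqrt{kt}$ plus the sum of the gaps.

**Lemma 10.** *Let $v\in[0,1]$. Let $P$ be a prior with $\mathbb E\max_af(a)^2=O(1)$, under which $w\sim\mathcal N(v+1,1/\ell)$ is independent of the other means. Put $F=\{w\le v+6/\ell\}$. Suppose that, for some $D\ge1$:*

*(i) outside a negligible event, all the other means are at most $v+4/\ell$;*

*(ii) for each $t\le T$, some algorithm has Bayes regret $O(D\sqrt{dt})$ at time $t$ under $P(\cdot\mid F)$.*

*Then one algorithm has Bayes regret $O(D\sqrt t)$ under $P$ for all $t\le T$.*

*Proof.* Restarting with horizons $1,2,4,\dots$ gives a single algorithm $\mathcal B$ that satisfies (ii) for all $t\le T$. Pull the default $\lceil16\ell^3\rceil$ times. If the average reward exceeds $v+5/\ell$, keep the default forever. Otherwise start $\mathcal B$.

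The event that this average differs from $w$ by more than $1/\ell$ is negligible. Outside negligible events, therefore, keeping the default gives zero regret, and starting $\mathcal B$ implies $F$. The Gaussian tail bound gives

$$P(F)\le e^{-\ell(1-6/\ell)^2/2}\le e^6d^{-1/2}.$$

On $F$, the initial pulls contribute $O(\ell^3d^{-1/4})=o(1)$ by Cauchy–Schwarz. The run of $\mathcal B$ contributes $P(F)\cdot O(D\sqrt{dt})=O(D\sqrt t)$. ∎

Note that $\mathbb E[|w|\mid F]=O(1)$, and so $\mathbb E[\max_a|f(a)|\mid F]=O(1)$. Each round thus costs $O(1)$ under $P(\cdot\mid F)$, and (ii) needs checking only for $t>d$.

### E.1 Proof of Theorem 6

Let $d=\lceil T^{2/3}\rceil$. Define $z$ by $\Pr(\beta_1>z)=1/d$, so that $z=\Theta(\sqrt\ell)$. Put $\rho=\ell^{-3/2}$ and $\gamma=\rho/z=\Theta(\ell^{-2})$. Under $P_2$, let

$$w\sim\mathcal N(1,1/\ell),\qquad f(j)=\rho(\beta_j-z)\quad(j=1,\dots,d),$$

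with $w$ independent of $\beta$. Let $P_1$ be $P_2$ conditioned on $w\in[0,\gamma]$ and $f(j)\le0$ for all $j$.

Under $P_1$ the default arm is optimal. Under $P_2$, Lemma 10 applies with $v=0$ and $D=1$. Condition (i) holds because $4\rho\sqrt\ell=4/\ell$, and MOSS on all arms gives (ii).

Now fix an algorithm $\mathcal A$. Let $u_j$ be the probability under $P_1$ that it ever pulls arm $j$. This event is independent of $f(j)$. A pull of $j$ costs at least $-f(j)$, whose mean under $P_1$ is at least $\rho z$. Thus

$$\mathrm{BR}_T(\mathcal A,P_1)\ge\rho z\sum_ju_j=\Omega(1/\ell)\sum_ju_j .$$

Let $H_j$ be the event that $w\in[0,\gamma]$, $f(j)>2\gamma$, and $f(i)\le0$ for all $i\in\{1,\dots,d\}\setminus\{j\}$. These events are disjoint. The three conditions are independent under $P_2$, and their probabilities are bounded as follows:

- The first has probability at least $\gamma\sqrt{\ell/2\pi}\,d^{-1/2}$.
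- The second is $\beta_j>z+2/z$, which has probability $(e^{-2}+o(1))/d$ by the Mills ratio.
- The third has probability $(1-1/d)^{d-1}\ge1/e$.

Hence $P_2(H_j)=\Omega(\ell^{-3/2}d^{-3/2})$. Given $H_j$, the means other than $f(j)$ have the same joint law as under $P_1$. So arm $j$ is never pulled with probability $1-u_j$, and then the regret is at least $\gamma T$. Since $T=\Theta(d^{3/2})$,

$$\mathrm{BR}_T(\mathcal A,P_2)\ge\Omega(\ell^{-7/2})\sum_j(1-u_j).$$

Adding the two bounds gives $\Omega(d\,\ell^{-7/2})$. ∎

### E.2 Proof of Theorem 7

Let $d=\lceil T^{6/7}\rceil$, $\sigma=1/(4\sqrt\ell)$ and $v=1/\sqrt{2\pi}$. The arms and their means are as follows, with $w$ independent of $\beta$.

| Arm | Mean under $P_1$ | Mean under $P_2$ |
|---|---|---|
| default | $w\sim\mathcal N(v,\ell^{-2})$ | $w\sim\mathcal N(v+1,\ell^{-1})$ |
| probe $j\in\{1,\dots,d\}$ | $\sigma\beta_j-1$ | $\sigma\beta_j-1$ |
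| guess $s\in\{-1,1\}^d$ | $0$ | $\langle s,\beta\rangle/(2d)$ |

This is a linear bandit of dimension $2d+1$. Its parameter consists of $w$, the probe means, and a vector equal to $0$ under $P_1$ and to $\beta$ under $P_2$. Both priors are Gaussian.

Let $V=\|\beta\|_1/(2d)$ be the mean of the best guess under $P_2$. It has expectation $v$ and is $1/(2\sqrt d)$-Lipschitz in $\beta$. By Gaussian concentration, the event

$$G=\left\{\max_j\sigma\beta_j\le1,\ \ |V-v|\le\frac1{2\ell}\right\}$$

has a negligible complement.

**Each prior alone.** Under $P_1$, the event $w<0$ is negligible. On $G\cap\{w\ge0\}$ the default is optimal, so always playing it has Bayes regret $o(1)$.

Under $P_2$ we apply Lemma 10 with $D=\ell$. Condition (i) holds on $G$. For (ii), let $t>d$ and $k=\lceil\sqrt{t/d}\rceil$. Pull each probe $k$ times, at cost $O(\sqrt{dt})$. Let $\hat s_j$ be the sign of one plus the average reward of probe $j$. Given $\beta_j$, this differs from the sign of $\beta_j$ with probability at most $e^{-k\sigma^2\beta_j^2/2}$. Since $F$ is independent of $\beta$,

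$$\mathbb E[V-f(\hat s)\mid F]\le\mathbb E\left[|\beta_1|e^{-k\sigma^2\beta_1^2/2}\right]\le\frac1{k\sigma^2}=\frac{16\ell}k .$$

In any remaining rounds, run MOSS on the default arm and the guess $\hat s$. The better of these two arms has gap at most $V-f(\hat s)+\max_jf(j)_+$, and the last term has mean $O(d^{-7})$. This stage costs $O(\sqrt t+t\ell/k)=O(\ell\sqrt{dt})$, which proves (ii).

**The priors are hard to distinguish.** Fix an algorithm and its seed, and let $n=\lfloor d^{2/3}\rfloor$. Fix $w\in I=[v-2/\ell,\ v-1/\ell]$. Let $\mathbb P_i^w$ be the joint law of $\beta$ and the interaction under $P_i$, given $w$.

Stop the interaction after the $n$th non-default pull, or at time $T$ if that comes first. The vector $\beta$ has the same law under both priors. Given $\beta$, only the guesses have different reward laws. By the chain rule, the divergence $\mathrm{KL}(\mathbb P_1^w\,\|\,\mathbb P_2^w)$ of the stopped laws equals

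$$\mathbb E_1^w\sum_{\text{guesses }s\text{ pulled}}\frac{\langle s,\beta\rangle^2}{8d^2},$$

where repeated pulls are counted each time.

Under $\mathbb P_1^w$, guesses reveal nothing about $\beta$. We may therefore draw the coordinates as they are first probed, from an i.i.d. standard normal sequence $Z_1,Z_2,\dots$. Consider the $i$th non-default pull, for $i\le n$, and suppose it is a guess $s$. The probed coordinates contribute at most $|Z_1|+\dots+|Z_n|$ to $\langle s,\beta\rangle$ in absolute value. Given the past and the probed coordinates, the others contribute a centered Gaussian of variance at most $d$.

This pull thus adds at most $(n^2+d)/(8d^2)$ to the expectation, and so

$$\mathrm{KL}\le\frac{n(n^2+d)}{8d^2}\le\frac14 .$$

By Pinsker's inequality, the stopped laws are within $3/8$ in total variation. Let $E$ be the event that at least $n$ non-default pulls are made by time $T$. It is determined by the stopped interaction. Since $\Pr(G^c)\le1/16$ for large $d$,

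$$\mathbb P_1^w(E\cap G)+\mathbb P_2^w(E^c\cap G)\ge\frac12. \tag{7}$$

**Regret under the mixture.** Under $\mathbb P_1^w$, on $E\cap G$, each non-default pull costs at least $w\ge1/4$. The regret is then at least $n/4$. Under $\mathbb P_2^w$, on $E^c\cap G$, the default is pulled at least $T-n\ge T/2$ times. Each of these pulls costs at least $V-w\ge1/(2\ell)$.

The interval $I$ has length $1/\ell$. On $I$, the density of $w$ is $\Omega(\ell)$ under $P_1$ and $\Omega(\sqrt{\ell/d})$ under $P_2$. Integrating over $w\in I$ and using (7) gives

$$\mathrm{BR}_T(\mathcal A,P_1)+\mathrm{BR}_T(\mathcal A,P_2)=\Omega\left(\min\left(n,\ \frac T{\ell^{3/2}\sqrt d}\right)\right)=\Omega\left(\frac{T^{4/7}}{\log^{3/2}T}\right).$$

Averaging over the seed completes the proof. ∎
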